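\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Opt}{\operatorname{Reg}^{*}}
\newcommand{\smlap}{\texttt{sm-Laplace}}

\begin{document}

\title{Sharp Lower Bounds for Learning Differentially-Private Greedy Rule Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially-private (DP) greedy learner builds a rule list by selecting, $K$ times in a row, a rule of nearly minimal Gini impurity among $R$ candidates. Ly et al.\ reduced the noise in each selection using smooth sensitivity, but still divide the privacy budget among the $K$ positions. In this paper, we determine how much further the quality of the selected rules can be improved. We call regret the excess impurity of a selected rule, counted in samples. For $K=o(\log(1/\delta))$ and large enough datasets, we prove that every $(\eps,\delta)$-DP algorithm has worst-case expected regret at least $(1-o(1))K\ln(R/K)/\eps$ per position. A pure DP algorithm that splits its budget at random achieves $(K+1+\ln K)\ln R/\eps$, so the leading constant is exact. In this regime, the smooth sensitivity algorithm can be improved asymptotically by a factor of twelve, and no more. For longer lists, the lower bound is $\Omega(\log(1/\delta)\log R/\eps)$. It also holds for greedy covering, where it shows that the per-step error of the private set cover algorithm of Gupta et al.\ is optimal, including its factor $\log(1/\delta)$.
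\end{abstract}

\section{Introduction}
\label{sec:intro}
Rule lists~\cite{rivest} are attractive when a decision about a person must be open to inspection. Because the model is then published in full, it should be trained with a formal guarantee such as Differential Privacy (DP)~\cite{dmns,dr}. A common way of training it is greedy: choose the rule of lowest Gini impurity~\cite{cart}, discard the samples that it catches, and repeat. Ly, Ferry, Huguet, Gambs and A\"ivodji~\cite{ly} made this procedure private by adding noise scaled to the smooth sensitivity~\cite{nrs} of the impurity. Their algorithm, \smlap, gives each of its $K$ selections a fraction $1/(3K-1)$ of the budget $\eps$. They suggest that tighter composition or other mechanisms could do better.

There are good reasons to hope so. With $R$ candidate rules, one private selection loses only $O(\log R/\eps)$ samples' worth of impurity~\cite{mt,fs}, and a sample plays no further role once it is caught. For greedy covering, Gupta et al.~\cite{glmrt} used the latter fact to replace the factor $K$ by $\log(1/\delta)$, and Bun and Fang~\cite{bf} applied their analysis to decision lists. The lower bounds that we know of leave room for removing this factor altogether. Those for private selection~\cite{bu,su} give the factor $\log R$ for a single choice, but their extension to several choices needs each sample to count in all of them. Packing arguments, such as the one for counting on trees~\cite{trees}, force a large error at \emph{some} position, which need not show in the average over the list. The recent tight bounds for continual counting~\cite{bdl,hl} are the closest to ours in spirit, since they also accumulate error down a tree. They concern mechanisms that publish all running counts, whereas a rule list reveals a single path of the algorithm's own choosing.

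In this paper, we show that the two costs multiply. On suitable datasets, every DP algorithm loses $\Omega(\min\{K,\log(1/\delta)\}\log R/\eps)$ at the \emph{average} position of its list. The algorithm may take unlimited time and choose all of its rules jointly. When $K$ grows more slowly than $\log(1/\delta)$, we also obtain the exact leading constant, which is the same for pure and approximate DP.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:blocks} defines the regret of a private greedy learner. Section~\ref{sec:main} presents the lower bound and an algorithm that matches it. Section~\ref{sec:compare} compares both with existing mechanisms, and Section~\ref{sec:discussion} discusses their scope. Full proofs are given in the appendices.

\section{Background}
\label{sec:background}

\subsection{Rule Lists}
A dataset $\D$ is a multiset of samples, each made of binary attributes and a binary label. A public set $\rules$ of $R\ge2$ Boolean conditions, called rules, is given. A rule \emph{catches} the samples that satisfy it. A rule list is a sequence $(r_1,\dots,r_K)$ of rules, together with a prediction for each of them and a default prediction. The samples \emph{remaining} at position $j$ are those caught by none of $r_1,\dots,r_{j-1}$. A list that stops early is padded to length $K$ with the empty rule, which catches nothing.

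For our purposes, a sample is described by its label and by the set of rules that catch it. The most general rule set of size $R$ is therefore the one with $R$ attributes and one rule testing each of them. Our lower bounds use this rule set, and our upper bounds hold for every rule set.

\subsection{Differential Privacy}
As in~\cite{ly}, two datasets are neighbours when one is obtained from the other by adding a sample. An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if
\[
\p(\mathcal M(\D)\in O)\le e^{\eps}\,\p(\mathcal M(\D')\in O)+\delta
\]
for all neighbours $\D,\D'$ and all sets $O$ of outputs. The case $\delta=0$ is called pure DP. We use two standard properties~\cite{dr}: post-processing preserves DP, and the budgets of pure DP mechanisms add up when they are run in sequence, even adaptively.

\section{Building Blocks}
\label{sec:blocks}

\subsection{Greedy Criteria}
A set with $a$ samples of label $1$ and $b$ samples of label $0$ has weighted Gini impurity
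\[
I(a,b)=\frac{2ab}{a+b},\qquad I(0,0)=0.
\]
The function $I$ is symmetric and concave, and
\begin{equation}
\label{eq:deriv}
\frac{\partial I}{\partial b}(a,b)=2\Big(\frac{a}{a+b}\Big)^2\in[0,2].
\end{equation}
At position $j$, a rule $r$ divides the remaining samples into those that it catches and those that it leaves. Under the \emph{Gini criterion}, $\cost_j(r)$ is the sum of the impurities $I$ of these two parts. This is the score of~\cite{ly} multiplied by the number $\tilde n$ of remaining samples, so the two rank the rules identically. We also consider the \emph{covering criterion}, for which $\cost_j(r)$ is minus the number of remaining samples caught by $r$.

Adding a sample changes every Gini cost by an amount in $[0,2]$, and every covering cost by an amount in $[-1,0]$. Accordingly, we set $\Delta=2$ for Gini and $\Delta=1$ for covering.

\subsection{Regret of a Private Greedy Learner}
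The \emph{regret} of a list at position $j$ is
\[
\reg_j=\cost_j(r_j)-\min_{r\in\rules}\cost_j(r).
\]
It is non-negative, also for the empty rule. The comparison is made after the list's own first $j-1$ rules, so an algorithm is not penalized again for having left the non-private trajectory earlier. This is the quantity that the noise in a private selection controls, and analyses of private greedy algorithms proceed by bounding it~\cite{glmrt,wdb}.

The \emph{mean regret} is $\frac1K\sum_{j=1}^K\reg_j$. We study
\[
\Opt=\inf_{\mathcal M}\ \max_{|\D|\le n}\ \E\Big[\frac1K\sum_{j=1}^K\reg_j\Big],
\]
in which $\mathcal M$ ranges over all $(\eps,\delta)$-DP algorithms that output a rule list.

\subsection{Regret of the Exponential Mechanism}
The exponential mechanism~\cite{mt} with budget $\beta$ selects $r$ with probability proportional to $\exp(-\beta\cost_j(r)/\Delta)$. It is $(\beta,0)$-DP, because adding a sample moves all weights in the same direction, by factors of at most $e^\beta$. Its use with the weighted Gini impurity goes back to Friedman and Schuster~\cite{fs}. The next lemma is a form of the classical thermodynamic integration identity (see~\cite{gm}), and we claim no novelty for it.

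\begin{lemma}
\label{lem:exp}
Fix the remaining samples, and let $\rho(\beta)$ be the expected regret of the exponential mechanism with budget $\beta$. For every $b>0$,
\[
\rho(b)\le\frac1b\int_0^b\rho(\beta)\,d\beta\le\frac{\Delta\ln R}{b}.
\]
\end{lemma}
The proof is recalled in Appendix~\ref{app:known}.

\section{The Optimal Regret of Differentially-Private Greedy Rule Lists}
\label{sec:main}

\subsection{Establishing the Lower Bound}
Our main result has a free parameter $k$, the number of consecutive positions that one sample of the hard dataset can influence. For short lists, one takes $k=K$.

\begin{theorem}[Lower bound on the regret]
\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $C\ge2$ with the following property. Let $1\le k\le K$ be integers, and suppose that $0<\eps\le1/\gamma$ and
\[
R\ge CK,\qquad \delta\le\eps\,C^{-k},\qquad n\ge\frac{C^kK^3\ln R}{\eps^2}.
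\]
Then, for both criteria,
\[
\Opt\ \ge\ (1-\gamma)\cdot\frac{k\lfloor K/k\rfloor}{K}\cdot\frac{\Delta\,k\ln(R/K)}{2\eps}.
\]
\end{theorem}

\begin{proof}[Outline of the proof]
The complete argument is in Appendix~\ref{app:lower}. We first arrange samples in a $q$-ary tree of depth $k$, with $q$ a large constant. Choosing a rule amounts to moving to a child, and the greedy choice is the child whose subtree holds the most samples (the fewest, for covering). The subtree sizes are perturbed by independent Gaussians of standard deviation $\sigma$.

Along \emph{every} path, the perturbations of the best children add up to at least about $k\sigma\sqrt{2\ln q}$. On the other hand, one sample placed at a leaf shifts all $k$ subtree sizes on its path at once. A change of measure then shows that the perturbations along a privately chosen path add up to at most about $\eps\sigma^2$ in expectation. This step is in the tradition of fingerprinting and score attacks~\cite{su,cwz}. The difference between the two sums is the total regret, and the best choice of $\sigma$ makes it about $k^2\ln q/(2\eps)$.

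This argument needs $\delta q^k\ll\eps$, so we cannot simply take $q$ close to $R$. Instead, we let each rule make one move in each of $\log_q(R/K)$ independent trees. The regrets add up, while the condition on $\delta$ stays the same. Finally, a fixed set of additional samples forces the rules to be used in the intended order, and makes the Gini cost almost linear with slope $2$.
\end{proof}

In the hard datasets, at least three quarters of the samples are caught by no rule, and each greedy choice catches a fraction $\Omega_\gamma(1/K)$ of the dataset. The bound is therefore not caused by the small supports that the minimum support condition of~\cite{ly} excludes.

\subsection{Greedy Learning with a Random Budget Split}
Giving each position the budget $\eps/K$ yields the bound $\Delta K\ln R/\eps$ on the mean regret, which is twice the lower bound. Lemma~\ref{lem:exp} shows how to recover this factor. A budget drawn uniformly from $[0,b]$ has the same guarantee as the budget $b$, and costs half as much on average. Algorithm~\ref{alg:split} makes such draws while keeping their sum equal to $\eps$.

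\begin{algorithm}[h]
\caption{Greedy rule list with a random budget split}
\label{alg:split}
{\bfseries Input:} Dataset $\D$, rule set $\rules$\\
{\bfseries Parameters:} Length $K$, budget $\eps$\\
{\bfseries Output:} Rules $r_1,\dots,r_K$
\begin{algorithmic}[1]
\STATE $B\gets\eps$
\FOR{$j=1,\dots,K$}
\IF{$j<K$}
\STATE Draw $\beta_j$ uniformly from $\big[0,\frac{2B}{K-j+2}\big]$
\ELSE
\STATE $\beta_j\gets B$
\ENDIF
\STATE Draw $r_j\in\rules$ with probability $\propto e^{-\beta_j\cost_j(r_j)/\Delta}$
\STATE Discard the samples caught by $r_j$
\STATE $B\gets B-\beta_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of the random split]
\label{thm:upper}
Let $c_1=1$ and $c_i=\frac{i+1}{2}\big(1+c_{i-1}\ln\frac{i+1}{i-1}\big)$ for $i\ge2$. Algorithm~\ref{alg:split} is $(\eps,0)$-DP, and on every dataset its expected mean regret is at most
\[
\frac{c_K}{K}\cdot\frac{\Delta\ln R}{\eps}\ \le\ (K+1+\ln K)\,\frac{\Delta\ln R}{2\eps}.
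\]
\end{theorem}
The regret bound is proved in Appendix~\ref{app:upper}.

\textbf{Privacy budget.} The values $\beta_j$ do not depend on the data and always sum to $\eps$. Conditionally on them, the algorithm is $(\eps,0)$-DP by sequential composition. Averaging over them preserves this guarantee.

\textbf{Predictions.} Once the rules are fixed, each sample contributes to exactly one of the $2(K+1)$ counts indexed by a position and a label. A single Laplace histogram with budget $\eps/(3K-1)$ thus releases all the counts, and hence the predictions, with the same noise as in~\cite{ly}. Reserving this budget multiplies the regret bound by $(3K-1)/(3K-2)$.

\subsection{Consequences for Short and Long Lists}
For short lists, the two theorems meet.

\begin{corollary}[Exact leading constant]
\label{cor:sharp}
Fix $\eps>0$ and let $K\to\infty$, with $\ln K=o(\ln R)$, $K=o(\ln n)$ and $\ln R\le\sqrt n$. If $\delta=0$ or $K=o(\ln(1/\delta))$, then
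\[
\Opt=(1+o(1))\,\frac{K\ln R}{\eps}
\]
for the Gini criterion. For covering, $\Opt$ is asymptotic to half of this value.
\end{corollary}
\begin{proof}
For each fixed $\gamma<\min\{1,1/\eps\}$, the hypotheses of Theorem~\ref{thm:lower} eventually hold with $k=K$. Moreover, $\ln(R/K)\sim\ln R$. Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

For longer lists, the factor $K$ in the lower bound gives way to $\log(1/\delta)$.

\begin{corollary}[Lists of any length]
\label{cor:long}
Let $C$ be the constant of Theorem~\ref{thm:lower} for $\gamma=1/2$. Suppose that $\eps<1$, $0<\delta\le(\eps/C)^3$, $R\ge\max\{K,C\}^2$ and $n\ge\delta^{-1/3}K^3\ln R/\eps^2$. Then, for both criteria,
\[
\Opt=\Omega\Big(\min\Big\{K,\log\frac1\delta\Big\}\frac{\log R}{\eps}\Big).
\]
This is tight up to an absolute constant for covering, and also for Gini when $K\le\log(1/\delta)$.
\end{corollary}
\begin{proof}
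Take $k=\min\{K,\lfloor\ln(1/\delta)/(3\ln C)\rfloor\}$, which is at least $1$. Then $C^k\le\delta^{-1/3}$ and $\delta\le\eps\delta^{1/3}$, so Theorem~\ref{thm:lower} applies. The lower bound follows from $k\lfloor K/k\rfloor\ge K/2$ and $\ln(R/K)\ge\frac12\ln R$.

Theorem~\ref{thm:upper} gives the upper bound $O(K\log R/\eps)$. For covering, the algorithm of Gupta et al.\ (Theorem~\ref{thm:glmrt}) has expected regret at most $2\ln(e/\delta)\ln R/\eps$ at each position, by Lemma~\ref{lem:exp}.
\end{proof}

Both corollaries allow the choice $\delta=1/n^2$ made in~\cite{ly}, once $n$ is large enough.

\section{Comparison with Existing Mechanisms}
\label{sec:compare}

\subsection{Smooth Sensitivity}
We take the privacy accounting of \smlap{} as stated in~\cite{ly}. At each position, this algorithm adds independent Laplace noise of scale $2S^*(3K-1)/\eps$ to the normalized impurities and keeps the smallest value. When the number $\tilde n$ of remaining samples is at least the minimum support $\lfloor\lambda|\D|\rfloor$, its smooth sensitivity satisfies $S^*\ge2\tilde n/(\tilde n+1)^2$. In our units, the noise scale is therefore at least
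\begin{equation}
\label{eq:scale}
\Big(\frac{\tilde n}{\tilde n+1}\Big)^2\,\frac{12K-4}{\eps}.
\end{equation}

\begin{proposition}
\label{prop:source}
Fix $\gamma\in(0,1)$, $\eps>0$ and $\lambda\le3/4$. Whenever $R/K$ is large enough, there is a dataset of size $O(K^4\ln R)$ on which \smlap{} has expected mean regret at least $(1-\gamma)(12K-4)\ln(R/K)/\eps$.
\end{proposition}

The proof is in Appendix~\ref{app:source}. When $S^*$ equals the local sensitivity, which is the most favourable case, the scale is exactly~\eqref{eq:scale}. A selection then has expected regret at most $(1+o(1))(12K-4)\ln R/\eps$, by the usual bound on the maximum of Laplace variables. By Corollary~\ref{cor:sharp}, this guarantee can be improved asymptotically by a factor of twelve and no more.

Table~\ref{tab:constants} gives the constants for small $K$. At the length $K=5$ used in~\cite{ly}, the optimal constant lies between $5$ and $6.38$, against $56$ for \smlap.

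\begin{table}[h]
\centering
\caption{Coefficient of $\ln R/\eps$ in the bounds on the mean Gini regret, for fixed $K$ and $\eps$, as $R\to\infty$, $n/\ln R\to\infty$ and $\delta\to0$. The two middle rows exclude the budget for predictions.}
\label{tab:constants}
\begin{tabular}{@{}lccccc@{}}
\toprule
$K$ & 2 & 3 & 5 & 10 & large\\
\midrule
\smlap~\cite{ly} & 20 & 32 & 56 & 116 & $\sim12K$\\
Exponential, even split & 4 & 6 & 10 & 20 & $2K$\\
Algorithm~\ref{alg:split} & 3.15 & 4.25 & 6.38 & 11.56 & $\sim K$\\
Lower bound & 2 & 3 & 5 & 10 & $K$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Decision Trees}
Ly et al.\ expect trees to benefit from parallel composition more than lists do. A complete binary tree with $K=2^h-1$ decision nodes can spend $\eps/h$ on each level. By Lemma~\ref{lem:exp}, its expected Gini regret is then at most $2\log_2(K+1)\ln R/\eps$ at each node. In the regime of Corollary~\ref{cor:sharp}, a list with the same number of rules must pay $(1-o(1))K\ln R/\eps$. Their expectation is thus correct in this regime, and no better analysis of lists can close the gap.

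\section{Discussion}
\label{sec:discussion}
We have shown that a private greedy learner must pay for the length of its list and for the number of candidate rules at the same time, until the length reaches the order of $\log(1/\delta)$. Well below that length, pure DP attains the optimal leading constant. Neither a different sensitivity notion nor a better composition theorem can lower it.

Several limits should be kept in mind. First, regret measures additive fidelity to the greedy criterion on a worst-case dataset. Our theorem does not bound test accuracy. Nor does it bound the approximation ratio of set cover, for which subsampling avoids the factor $\log(1/\delta)$~\cite{gkkms}. Second, the constant $C$ is large, so Table~\ref{tab:constants} is asymptotic and makes no claim about the datasets used in~\cite{ly}. Third, for fixed $K$, the optimal constant is only located between $K$ and $2c_K/K$. For Gini lists much longer than $\log(1/\delta)$, we prove only the lower bound. Finally, our hard datasets have size exponential in $k$. This is no restriction when $1/\delta$ is polynomial in $n$, but we do not know the optimal mean regret when $\delta$ is far smaller and $K\gg\log n$.

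\begin{thebibliography}{99}
\bibitem{rivest} R.~L. Rivest, ``Learning decision lists,'' \emph{Machine Learning}, vol.~2, pp.~229--246, 1987.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{dr} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{cart} L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone, \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{ly} T.~Ly, J.~Ferry, M.-J. Huguet, S.~Gambs, and U.~A\"ivodji, ``Smooth sensitivity for learning differentially-private yet accurate rule lists,'' arXiv:2403.13848, 2024.
\bibitem{nrs} K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``Smooth sensitivity and sampling in private data analysis,'' in \emph{STOC}, 2007.
\bibitem{mt} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{FOCS}, 2007.
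\bibitem{fs} A.~Friedman and A.~Schuster, ``Data mining with differential privacy,'' in \emph{KDD}, 2010.
\bibitem{glmrt} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar, ``Differentially private combinatorial optimization,'' in \emph{SODA}, 2010.
\bibitem{bf} M.~Bun and W.~Fang, ``Privately learning decision lists and a differentially private Winnow,'' arXiv:2602.07370, 2026.
\bibitem{bu} M.~Bafna and J.~Ullman, ``The price of selection in differential privacy,'' in \emph{COLT}, 2017.
\bibitem{su} T.~Steinke and J.~Ullman, ``Tight lower bounds for differentially private selection,'' in \emph{FOCS}, 2017.
\bibitem{trees} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and K.~Wu, ``On differentially private counting on trees,'' arXiv:2212.11967, 2022.
\bibitem{bdl} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen, ``The binary tree mechanism is optimal for differentially private continual counting,'' arXiv:2607.00876, 2026.
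\bibitem{hl} C.~Harrison and E.~Leeman, ``Tight lower bounds for differentially private continual counting,'' arXiv:2609.17650, 2026.
\bibitem{wdb} K.~Wang, T.~Dick, and M.-F. Balcan, ``Scalable and provably accurate algorithms for differentially private distributed decision tree learning,'' arXiv:2012.10602, 2020.
\bibitem{gm} A.~Gelman and X.-L. Meng, ``Simulating normalizing constants: From importance sampling to bridge sampling to path sampling,'' \emph{Statistical Science}, vol.~13, 1998.
\bibitem{cwz} T.~T. Cai, Y.~Wang, and L.~Zhang, ``Score attack: A lower bound technique for optimal differentially private learning,'' arXiv:2303.07152, 2023.
\bibitem{gkkms} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon, ``Individualized privacy accounting via subsampling with applications in combinatorial optimization,'' in \emph{ICML}, 2024.
\end{thebibliography}

\onecolumn
\appendices

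\section{Known Results on the Exponential Mechanism}
\label{app:known}

\subsection{Proof of Lemma~\ref{lem:exp}}
Let $x_r\ge0$ be the regret of rule $r$, and let $F(\beta)=\ln\sum_re^{-\beta x_r/\Delta}$. Then $F(0)=\ln R$, and $F\ge0$ because some $x_r$ is zero. Since $\rho=-\Delta F'$, we get
\[
\int_0^b\rho(\beta)\,d\beta=\Delta\big(F(0)-F(b)\big)\le\Delta\ln R.
\]
The function $F$ is convex, so $\rho$ is non-increasing. This gives the first inequality of the lemma. \qed

\subsection{Private Greedy Covering}
The following result is used only for the upper bound in Corollary~\ref{cor:long}.

\begin{theorem}[Gupta et al.~\cite{glmrt}, unweighted set cover]
\label{thm:glmrt}
Let $\eps\in(0,1)$, $0<\delta<1/e$ and $\beta=\eps/(2\ln(e/\delta))$. Order a public family of sets by repeatedly choosing an unused set with probability proportional to $e^{\beta x}$, where $x$ is the number of still uncovered private elements that it contains. The resulting order is $(\eps,\delta)$-DP.
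\end{theorem}
A rule that has already been used catches no remaining sample. Excluding such rules therefore does not change the minimum covering cost.

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
\label{app:lower}
Put $\theta=\gamma/7$, so that $\eps\le1/\theta$. Let $q$ be an integer, depending only on $\theta$, that is large enough for Lemma~\ref{lem:max} below and satisfies $\ln q\ge3/\theta^2$. We take $C\ge\max\{q/\theta,\,q^{1/\theta}\}$, and will enlarge it once more at the end. The hypotheses of the theorem then give
\begin{equation}
\label{eq:hyp}
q^k\delta\le\theta\eps\qquad\text{and}\qquad \ln q\le\theta\ln(R/K).
\end{equation}
We also set
\[
\mu=(1-\theta)\sqrt{2\ln q},\qquad \sigma=\frac{k\mu}{2\eps},\qquad H=\sqrt{\frac{4q^k}{\theta\eps}},\qquad h=\lceil\sigma H\rceil+1.
\]

\subsection{Step 1: A Single Tree}
The nodes of the tree are the words $u$ over $[q]=\{1,\dots,q\}$ of length $|u|\le k$. The children of $u$ are the words $uo$ with $o\in[q]$. A path is identified with a leaf $\pi\in[q]^k$, and $\pi[l]$ denotes its prefix of length $l$.

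Let $Z=(Z_u)$ consist of independent standard Gaussians, one for each node other than the root. For $|u|<k$, write $M_u=\max_{o}Z_{uo}$. The first lemma says that no path avoids large maxima. Its proof is the usual first-moment bound for a branching random walk.

\begin{lemma}
\label{lem:max}
If $q$ is large enough in terms of $\theta$, then for every $k$ and every event $\mathcal B$ of probability at least $1/2$,
\[
\E\Big[\min_{\pi}\sum_{l=1}^kM_{\pi[l-1]}\ \Big|\ \mathcal B\Big]\ge k\mu.
\]
\end{lemma}
\begin{proof}
Let $M$ be the maximum of $q$ independent standard Gaussians, and let $\Phi$ be the standard Gaussian distribution function. Put $x=(1-\theta/2)\sqrt{2\ln q}$ and $t=\ln q$. We have $1-\Phi(x)=q^{-(1-\theta/2)^2+o(1)}$ and $1-(1-\theta/2)^2>\theta/2$. Hence $\Phi(x)^{q-1}\le\exp(-q^{\theta/2})$ for large $q$.

The maximum $M$ is at least the first Gaussian, and $M<x$ forces the other $q-1$ to be below $x$. Therefore, for large $q$,
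\[
\E e^{-tM}\le e^{-tx}+e^{t^2/2}\,\Phi(x)^{q-1}\le2e^{-tx}.
\]
Call $X$ the minimum in the statement. It is taken over $q^{k-1}$ distinct sums, each made of $k$ independent copies of $M$. By Jensen's inequality,
\[
e^{-t\,\E[X\mid\mathcal B]}\le\E[e^{-tX}\mid\mathcal B]\le2q^{k-1}\big(2e^{-tx}\big)^k\le\big(q^2e^{-tx}\big)^k=e^{-tk(x-2)}.
\]
Finally, $x-2\ge\mu$ for large $q$.
\end{proof}

From now on, $\mathcal B$ is the event that $|Z_u|\le H$ for all $u$. There are at most $2q^k$ nodes, so Chebyshev's inequality gives $1-\p(\mathcal B)\le2q^k/H^2=\theta\eps/2\le1/2$. In particular,
\begin{equation}
\label{eq:box}
\ln\big(1/\p(\mathcal B)\big)\le\theta\eps.
\end{equation}
Let $\mathcal B'$ be the slightly larger box on which $|Z_u|\le H+1/\sigma$ for all $u$. On $\mathcal B'$, we have $|\lfloor\sigma Z_u\rfloor|\le h$.

\textbf{From Gaussians to samples.} Let $s=1$ for the Gini criterion and $s=-1$ for covering. For $Z\in\mathcal B'$ and $1\le|u|\le k$, define
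\[
W(u)=(3q)^{k-|u|}h+s\lfloor\sigma Z_u\rfloor,
\qquad
w(u)=\begin{cases}W(u)-\sum_{o}W(uo)&\text{if }|u|<k,\\ W(u)&\text{if }|u|=k.\end{cases}
\]
The integers $w(u)$ are non-negative. This is clear at the leaves. At any other node, put $N=(3q)^{k-|u|-1}h\ge h$. Then $W(u)\ge3qN-h\ge q(N+h)\ge\sum_oW(uo)$.

Let $T(Z)$ be the multiset that contains $w(u)$ copies of each node $u$. The subtree rooted at $u$ holds exactly $W(u)$ of its elements, and $|T(Z)|\le(3q)^kh$.

Let $\mathbf 1_\pi$ be the indicator vector of the nodes $\pi[1],\dots,\pi[k]$. If $Z\in\mathcal B$, then $Z-\mathbf 1_\pi/\sigma\in\mathcal B'$. This shift changes $W$ by $-s$ at those $k$ nodes and nowhere else. It therefore changes $w$ only at the leaf $\pi$, and only by one. Hence
\begin{equation}
\label{eq:neigh}
T(Z)\ \text{and}\ T(Z-\mathbf 1_\pi/\sigma)\ \text{are neighbours.}
\end{equation}

For $Z\in\mathcal B$, define the loss of a path by
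\[
\loss(Z,\pi)=\sum_{l=1}^k\Big(\lfloor\sigma M_{\pi[l-1]}\rfloor-\lfloor\sigma Z_{\pi[l]}\rfloor\Big)\ \in[0,2hk].
\]

\begin{lemma}
\label{lem:tree}
Draw $Z$ conditionally on $\mathcal B$, and let $\pi$ be the output of any $(\eps,\delta)$-DP algorithm run on $T(Z)$. Then
\[
\E\loss(Z,\pi)\ge(1-5\theta)\,\frac{k^2\ln q}{2\eps}.
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the unconditioned Gaussian density of $Z$. For $z\in\mathcal B'$, let $p_z(\pi)$ be the probability that the algorithm outputs $\pi$ on $T(z)$. Put $Y(z,\pi)=\sum_{l=1}^kz_{\pi[l]}$, so that
\[
\varphi(z-\mathbf 1_\pi/\sigma)=\varphi(z)\exp\Big(\frac{Y(z,\pi)}{\sigma}-\frac{k}{2\sigma^2}\Big).
\]
All expectations below refer to the experiment in the statement. We apply privacy to the pair~\eqref{eq:neigh}, and then change variables separately for each $\pi$:
\begin{align*}
\p(\mathcal B)\ \E\exp\Big(\frac{Y}{\sigma}-\frac{k}{2\sigma^2}\Big)
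&=\sum_{\pi}\int_{\mathcal B}\varphi(z-\mathbf 1_\pi/\sigma)\,p_z(\pi)\,dz\\
&\le\sum_{\pi}\int_{\mathcal B}\varphi(z-\mathbf 1_\pi/\sigma)\,\big(e^{\eps}p_{z-\mathbf 1_\pi/\sigma}(\pi)+\delta\big)\,dz\\
&\le e^{\eps}\int_{\mathcal B'}\varphi(z')\sum_\pi p_{z'}(\pi)\,dz'+q^k\delta\\
&\le e^{\eps}+q^k\delta.
\end{align*}
We have $\ln(e^\eps+q^k\delta)\le\eps+q^k\delta$. Jensen's inequality, together with~\eqref{eq:hyp} and~\eqref{eq:box}, thus gives
\[
\sigma\,\E Y\le(1+2\theta)\eps\sigma^2+\frac k2.
\]
Removing the floors costs at most $1$ per term, so $\loss(Z,\pi)\ge\sigma\sum_lM_{\pi[l-1]}-\sigma Y-k$. By Lemma~\ref{lem:max},
\[
\E\loss(Z,\pi)\ge\sigma k\mu-(1+2\theta)\eps\sigma^2-\frac{3k}{2}
=(1-2\theta)(1-\theta)^2\,\frac{k^2\ln q}{2\eps}-\frac{3k}{2}.
\]
To conclude, note that $(1-2\theta)(1-\theta)^2\ge1-4\theta$. Also, $3k/2\le\theta k^2\ln q/(2\eps)$, because $\eps\le1/\theta$ and $\ln q\ge3/\theta^2$.
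\end{proof}

\subsection{Step 2: Fixing the Order of the Rules and Linearizing the Gini Cost}
Let $A\ge6$, $S\ge1$ and $J\ge1$ be integers, and let $\rules_1,\dots,\rules_J$ be disjoint non-empty groups of rules. Put $a_j=AS(2J-j)$ and $P=\sum_{j=1}^Ja_j$. Let $\D_0$ consist of:
\begin{itemize}
\item for each $j$, a set of $a_j$ samples of label $1$ that are caught by the rules of $\rules_j$ and by no other rule;
\item $AP$ samples of label $0$ that are caught by no rule.
\end{itemize}
Let $\D=\D_0\cup T$, where $T$ is any multiset of at most $S$ samples of label $0$. Then
\begin{equation}
\label{eq:size}
|\D|\le(A+2)P\le2A(A+2)SJ^2,
\end{equation}
and a fraction at least $A/(A+2)\ge3/4$ of $\D$ is caught by no rule.

\begin{lemma}
\label{lem:anchor}
Let $j\le J$, and suppose that $r_i\in\rules_i$ for all $i<j$. Let $v(r)$ be the number of remaining samples of $T$ caught by $r$. Put
\[
\ell(r)=v(r)-\min_{r'\in\rules_j}v(r')\ \text{ for Gini},\qquad
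\ell(r)=\max_{r'\in\rules_j}v(r')-v(r)\ \text{ for covering}.
\]
\begin{enumerate}
\item If $r_j\notin\rules_j$, which includes the empty rule, then $\reg_j\ge2S$.
\item If $r_j\in\rules_j$, then $(1-2/A)\,\Delta\,\ell(r_j)\le\reg_j\le\Delta\,\ell(r_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A rule of $\rules_j$ catches exactly $a_j$ remaining samples of label $1$. Any other rule catches either none of them or $a_i$ of them for some $i>j$, hence at most $a_j-AS$. For covering, a rule outside $\rules_j$ is therefore worse than every rule of $\rules_j$ by at least $(A-1)S$, and both claims follow.

For Gini, let $P'\le P$ and $N$ be the numbers of remaining samples of labels $1$ and $0$. A rule that catches $a$ of the former and $v$ of the latter has cost
\[
f(a,v)=I(a,v)+I(P'-a,N-v).
\]
Throughout the relevant range, $0\le v\le S$ and $N-v\ge AP$. By~\eqref{eq:deriv}, $f$ is $2$-Lipschitz in $v$, and
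\[
\frac{d}{da}f(a,0)=-2\Big(\frac{N}{P'-a+N}\Big)^2\le-2\Big(\frac{A}{A+1}\Big)^2\le-1.
\]
For $a'\le a_j-AS$ and any admissible $v,v'$, it follows that
\[
f(a',v')\ge f(a',0)-2S\ge f(a_j,0)+(A-2)S\ge f(a_j,v)+(A-4)S.
\]
This proves the first claim, and shows that the minimum cost is attained in $\rules_j$. Since $a_j\ge AS$, equation~\eqref{eq:deriv} also gives
\[
2\ \ge\ \frac{\partial f}{\partial v}(a_j,v)\ \ge\ 2\Big(\frac{A}{A+1}\Big)^2-\frac{2}{(A+1)^2}=2\,\frac{A-1}{A+1}\ \ge\ 2\Big(1-\frac2A\Big).
\]
Integrating from the smallest value of $v$ on $\rules_j$ up to $v(r_j)$ proves the second claim.
\end{proof}

\subsection{Step 3: Generalization to Many Trees}
Let $m=\lfloor K/k\rfloor$, $J=mk$ and $d=\lfloor\log_q(R/K)\rfloor$. By~\eqref{eq:hyp},
\begin{equation}
\label{eq:d}
d\ln q\ge(1-\theta)\ln(R/K).
\end{equation}

\textbf{Rules.} For $j\le J$, the group $\rules_j$ consists of $q^d$ rules, denoted $(j,\mathbf o)$ with $\mathbf o=(o_1,\dots,o_d)\in[q]^d$. This uses $Jq^d\le R$ rules. The other rules catch no sample. We cut the first $J$ positions into $m$ consecutive blocks of length $k$.

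\textbf{Samples.} For each block $b\in[m]$ and each coordinate $i\in[d]$, draw an independent vector $Z^{b,i}$ conditionally on $\mathcal B$. Turn each element $u=u_1\cdots u_{|u|}$ of $T(Z^{b,i})$ into a sample of label $0$ that is caught by exactly the rules
\[
\big((b-1)k+l,\ \mathbf o\big)\qquad\text{with }1\le l\le|u|\text{ and }o_i\ne u_l.
\]
Let $T$ be the union of these samples. Its size is at most $S=md(3q)^kh$, and this remains true for all vectors in $\mathcal B'$. Form $\D=\D_0\cup T$ as in Step~2, with $A=\lceil2/\theta\rceil$. Note that $\D_0$ does not depend on the vectors $Z^{b,i}$.

Since $\eps\le1/\theta$, we have $h\le C_1^k/\eps^2$ for some $C_1$ that depends only on $\theta$. Moreover, $m\le J\le K$ and $d\le\ln R$. After enlarging $C$, inequality~\eqref{eq:size} therefore gives $|\D|\le C^kK^3\ln R/\eps^2\le n$.

\textbf{From a list to paths.} Call a list \emph{ordered} if $r_j\in\rules_j$ for all $j\le J$. For an ordered list, let $\pi^{b,i}\in[q]^k$ be the word formed by the $i$th coordinates of its $k$ rules in block $b$. For any other list, set every $\pi^{b,i}$ to $11\cdots1$. We claim that every list satisfies
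\begin{equation}
\label{eq:transfer}
\sum_{j=1}^K\reg_j\ \ge\ (1-\theta)\,\Delta\sum_{b,i}\loss(Z^{b,i},\pi^{b,i}).
\end{equation}

Suppose first that the list is not ordered. By Lemma~\ref{lem:anchor}, its first misplaced rule has regret at least $2S\ge\Delta S$. The losses add up to at most $2hk\cdot md\le S$, so~\eqref{eq:transfer} holds.

Suppose now that the list is ordered, and consider position $j=(b-1)k+l$. Among the samples of $T$, a rule of $\rules_j$ can only catch those of block $b$ with $|u|\ge l$. In tree $(b,i)$, such a sample remains if and only if $u$ starts with $\pi^{b,i}[l-1]$. Hence
\[
v(j,\mathbf o)=\sum_{i=1}^d\ \sum_{o\ne o_i}W^{b,i}\big(\pi^{b,i}[l-1]\,o\big)
=\kappa-s\sum_{i=1}^d\big\lfloor\sigma Z^{b,i}_{\pi^{b,i}[l-1]\,o_i}\big\rfloor,
\]
where $\kappa$ does not depend on $\mathbf o$. The coordinates $o_i$ can be optimized separately. For both criteria, we obtain
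\[
\ell(r_j)=\sum_{i=1}^d\Big(\big\lfloor\sigma M^{b,i}_{\pi^{b,i}[l-1]}\big\rfloor-\big\lfloor\sigma Z^{b,i}_{\pi^{b,i}[l]}\big\rfloor\Big).
\]
We now apply the second part of Lemma~\ref{lem:anchor} and sum over $j\le J$. Since $2/A\le\theta$ and the regrets at later positions are non-negative, this proves~\eqref{eq:transfer}.

\textbf{Conclusion.} Run any $(\eps,\delta)$-DP algorithm on $\D$. Fix a pair $(b,i)$ and condition on all the other vectors. The path $\pi^{b,i}$ is a function of the output alone, so it is the output of an $(\eps,\delta)$-DP algorithm with input $T(Z^{b,i})$. Lemma~\ref{lem:tree} therefore applies to each of the $md$ trees. With~\eqref{eq:transfer} and~\eqref{eq:d}, this gives
\[
\E\sum_{j=1}^K\reg_j\ \ge\ (1-\theta)\,\Delta\,md\,(1-5\theta)\,\frac{k^2\ln q}{2\eps}
\ \ge\ (1-7\theta)\,\frac{\Delta\,mk^2\ln(R/K)}{2\eps}.
\]
The expectation includes the random choice of $\D$, so some fixed dataset of size at most $n$ satisfies the same bound. Dividing by $K$ and recalling that $7\theta=\gamma$ proves Theorem~\ref{thm:lower}. \qed

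\section{Proof of the Regret of the Random Split (Theorem~\ref{thm:upper})}
\label{app:upper}
Suppose that $i$ rules remain to be chosen and that the remaining budget is $B$. We show by induction on $i$ that, conditionally on any past, their expected total regret is at most $c_i\Delta\ln R/B$. For $i=1$, this is Lemma~\ref{lem:exp}.

For $i\ge2$, the next budget $\beta$ is uniform on $[0,aB]$ with $a=2/(i+1)$. The remaining samples are determined before $\beta$ is drawn. By Lemma~\ref{lem:exp}, the next rule thus has expected regret at most $\Delta\ln R/(aB)$. By the induction hypothesis, the later rules contribute at most
\[
c_{i-1}\,\Delta\ln R\cdot\E\frac{1}{B-\beta}=\frac{c_{i-1}\,\Delta\ln R}{aB}\,\ln\frac{i+1}{i-1}.
\]
These two terms add up to $c_i\Delta\ln R/B$, as required.

It remains to bound $c_K$. Put $y_i=2c_i/(i+1)$, so that $y_1=1$ and
\[
y_i=1+y_{i-1}\cdot\frac i2\ln\frac{i+1}{i-1}
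=1+y_{i-1}\sum_{l\ge0}\frac{1}{(2l+1)\,i^{2l}}
\le1+y_{i-1}\Big(1+\frac{1}{3(i^2-1)}\Big).
\]
Since $\sum_{i\ge2}1/(i^2-1)=3/4$, induction gives
\[
y_i\le i\prod_{l=2}^i\Big(1+\frac1{3(l^2-1)}\Big)\le e^{1/4}\,i\le\frac32\,i.
\]
Substituting this bound back yields $y_i-y_{i-1}\le1+\frac{1}{2(i+1)}$, and so $y_K\le K+\frac12\ln K$. Finally,
\[
\frac{2c_K}{K}=\frac{K+1}{K}\,y_K\le K+1+\ln K,
\]
which completes the proof. \qed

\section{Proof of the Regret of \smlap{} (Proposition~\ref{prop:source})}
\label{app:source}
Put $\theta=\gamma/3$, $Q=\lfloor R/K\rfloor$, $b=(12K-4)/\eps$ and $g=\lfloor(1-\theta)\frac b2\ln Q\rfloor$. Form $K$ groups of $Q$ rules, and designate one \emph{good} rule in each group. For each $j$, let $T$ contain $g$ samples of label $0$ that are caught by exactly the $Q-1$ other rules of $\rules_j$. Apply Step~2 of Appendix~\ref{app:lower} with $J=K$, $S=Kg$ and $A=\lceil2/\theta\rceil$. By~\eqref{eq:size}, the resulting dataset has size $O(K^4\ln R)$. All limits below are taken as $Q\to\infty$.

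Consider a position $j$ such that all earlier rules belong to their intended groups. At least three quarters of the dataset remains, so~\eqref{eq:scale} applies and the noise scale is some $b'\ge(1-o(1))b$. By Lemma~\ref{lem:anchor}, the good rule leads the other rules of its group by at most $2g\le(1-\theta)b\ln Q$. The smallest of their $Q-1$ noise values is $-(1+o(1))b'\ln Q$ in probability, whereas the noise of the good rule is $o(b'\ln Q)$ in probability. The good rule is therefore selected with probability $o(1)$.

Let $X$ be the number of such positions at which the good rule is selected, so that $\E X=o(K)$. If the list is ordered, Lemma~\ref{lem:anchor} bounds its total regret from below by $2(1-\theta)g(K-X)$. If it is not ordered, which includes stopping early, its total regret is at least $2S=2gK$. The expected mean regret is thus at least
\[
(1-o(1))\cdot2(1-\theta)g=(1-o(1))(1-\theta)^2\,b\ln(R/K).
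\]
This exceeds $(1-\gamma)\,b\ln(R/K)$ when $R/K$ is large enough. \qed

\end{document}
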